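# Which Symmetries Can a Matrix Multiplication Tensor Decomposition Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which finite groups of symmetries of the $n\times n$ matrix multiplication tensor preserve some decomposition of it, with no limit on rank. In characteristic 0 all of them do, but over $\mathbb Z/2\mathbb Z$ a single symmetry of order 4 can rule out every decomposition. We answer the question over every perfect field of characteristic $p$, in terms of endo-permutation modules. For a single symmetry, the answer can be read off from Jordan block sizes. We also show that a finite group of integer symmetries preserves an integer decomposition if and only if it preserves a decomposition modulo every prime $p\le n+1$.

## 1 Introduction

Since Strassen's algorithm [Str69], fast methods for multiplying matrices have been sought as decompositions of the *matrix multiplication tensor*
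$$\mathcal T=\mathcal T^{\langle n,n,n\rangle}=\sum_{i,j,k}e_{ij}\otimes e_{jk}\otimes e_{ki}\in A\otimes B\otimes C .$$
Here $n\ge2$, and the *factors* $A,B,C$ are three copies of the space of $n\times n$ matrices. A *decomposition* of a tensor is a finite list of pure tensors $a\otimes b\otimes c$ that sum to it. Its *rank* is the length of the list.

Computer searches for decompositions are often made smaller in two ways at once. One works modulo a prime, usually 2, and one requires a chosen finite group to permute the terms. We show that these two restrictions can contradict each other, whatever rank is allowed, and we determine exactly when they do.

### 1.1 Related work

Burichenko [Bur15] computed the symmetry groups of several classical algorithms. Ballard, Ikenmeyer, Landsberg and Ryder [BILR19] and Grochow and Moore [GM16] constructed symmetric decompositions in characteristic 0. There, averaging over the group always gives some symmetric decomposition, so only the rank is at issue.

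Moosbauer and Poole [MP25] obtained new algorithms by walking on a graph whose vertices are symmetric decompositions mod 2. They observed that this graph can be disconnected when the characteristic divides the group order. Their groups preserve the standard algorithm. Our results say, for an arbitrary group, whether the graph has any vertices.

Our tools come from modular representation theory. Endo-permutation modules are due to Dade [Dad78]. Working modulo induced modules, one subgroup at a time, is the idea behind the Brauer construction [Bro85]. Our use of duals follows Benson and Carlson [BC86]. Over the integers we rely on lifting theorems of Weiss [Wei88] and of Cliff and Weiss (see [MSZ20]).

### 1.2 Symmetries

The *De Groote symmetries* [dG78] are generated by the following maps on matrix triplets:

- cyclic: $\triangle(a,b,c)=(b,c,a)$;
- transpose: $\intercal(a,b,c)=(c^\top,b^\top,a^\top)$;
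- sandwich: $\phi_{u,v,w}(a,b,c)=(uav^{-1},vbw^{-1},wcu^{-1})$, for invertible $u,v,w$.

They define an action of $\tilde\Gamma_n=\mathrm{GL}_n^3\rtimes\mathrm{Sym}(3)$ on $A\oplus B\oplus C$. This induces an action on $A\otimes B\otimes C$ that fixes $\mathcal T$ and whose kernel consists of the triples of scalar matrices. We write $\Gamma_n$ for the quotient by this kernel.

**Definition 1.** Let $G\le\Gamma_n$ be finite. A decomposition is *$G$-symmetric* if every element of $G$ permutes its terms. We call $G$ *realizable* if $\mathcal T$ has a $G$-symmetric decomposition of some rank.

Suppose that $S\le G$ and that a $G$-fixed tensor $t$ has an $S$-symmetric decomposition. Its translates by representatives of $G/S$ together form a $G$-symmetric decomposition of $[G:S]\,t$. We call this *averaging*. In particular, $G$ is realizable over any field in which $|G|\neq0$.

### 1.3 Previous work

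Our starting point is the work of Yang [Yan24] on $n=3$ over $\mathbb F_2$. Using a SAT solver, Yang excluded rank at most 21 for $\langle\triangle,\intercal\rangle$ and for $\langle\triangle,\phi_{u,u,u}\rangle$ with $u$ a transvection, and suggested studying groups with one generator next. Tomar [Tom26] has since shown that this tensor has rank 23 over $\mathbb F_2$, which settles the low-rank question for every group.

These results concern bounded rank. To our knowledge, the question of which groups are realizable at all has not been studied.

### 1.4 Results

Let $\mathbb F$ be a perfect field of characteristic $p>0$, for example a finite field. Let $G\le\Gamma_n(\mathbb F)$ be finite, let $S$ be a Sylow $p$-subgroup of $G$, and let $P$ be the group of sandwiches in $S$.

The $p$-th power map on $(\mathbb F^\times)^3$ is bijective, so $H^2(S,(\mathbb F^\times)^3)=0$. We may therefore lift $S$ isomorphically to $\tilde\Gamma_n(\mathbb F)$. The lift writes each element of $P$ as $\phi_{u,v,w}$ with $u,v,w$ unipotent, which determines these matrices. They define three $n$-dimensional representations $U,V,W$ of $P$, with
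$$A=U\otimes V^*,\qquad B=V\otimes W^*,\qquad C=W\otimes U^*. \tag{1}$$

**Definition 2.** A module $M$ for a finite $p$-group $Q$ is

- a *permutation module* if $Q$ permutes some basis of $M$;
- an *endo-permutation module* if $M\otimes M^*$ is a permutation module;
- *$Q$-negligible* if it is a direct summand of a direct sum of modules induced from proper subgroups of $Q$.

**Theorem 1.** *With this notation, the following are equivalent.*

*(a) $G$ is realizable.*

*(b) Every $G$-fixed tensor in $A\otimes B\otimes C$ has a $G$-symmetric decomposition.*

*(c) $A\otimes B$, $B\otimes C$ and $C\otimes A$ are permutation modules for $P$.*

*(d) For every $Q\le P$, either $U\otimes V\otimes W$ is $Q$-negligible or $U\oplus V\oplus W$ is an endo-permutation module for $Q$.*

Thus matrix multiplication decides the question for all $G$-fixed tensors at once. Moreover, only the sandwiches in $G$ matter. Transposition adds no obstruction in characteristic 2, and cyclic symmetry adds none in characteristic 3, although averaging over them is impossible.

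If $G$ has one generator, then so does $P$, and the criterion becomes explicit.

**Theorem 2.** *Let $u,v,w\in\mathrm{GL}_n(\mathbb F)$ be unipotent. Then $\langle\phi_{u,v,w}\rangle$ is realizable if and only if, for every $i\ge0$, the matrices $u^{p^i},v^{p^i},w^{p^i}$ satisfy one of the following.*

*(J1) In at least one of them, every Jordan block has size divisible by $p$.*

*(J2) Across all three, the Jordan blocks of size prime to $p$ have one common size $d$, and $d\equiv\pm1\pmod p$.*

**Corollary 3.**

1. *If $p\ge n+2$, then $G$ is realizable if and only if $p\nmid|G|$. For every $p\le n+1$, some group of order $p$ is realizable.*
2. *For $n=3$ over $\mathbb F_2$, $G$ is realizable if and only if either $U\cong V\cong W$, or $P$ acts on each of $U,V,W$ through a group of order at most 2.*
3. *The group of all conjugations $\phi_{u,u,u}$, $u\in\mathrm{GL}_n(\mathbb F_q)$, is realizable over $\mathbb F_q$ exactly when $(n,q)$ is $(2,2)$, $(2,3)$ or $(3,2)$.*

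Over the integers there are no further obstructions.

**Theorem 4.** *A finite group $G\le\Gamma_n(\mathbb Z)$ is realizable over $\mathbb Z$ if and only if its reduction is realizable over $\mathbb F_p$ for every prime $p\le n+1$.*

Finally, we bound the cost of a realizable symmetry. Let $R$ be the least rank of a decomposition of $\mathcal T$ over $\mathbb F$, and let $R_G$ be the least rank of a $G$-symmetric one.

**Theorem 5.** *Let $G$ be realizable over $\mathbb F$.*

1. *$R_G\le[G:S]\,n^4$, unless $p=3$ and $S$ permutes the three factors transitively. In that case $R_G\le[G:S]\,n^6$.*
2. *If $S=P$ and $p\nmid n$, then $R_G\le s^2|G|R$, where $s$ is the number of subgroups of $P$.*
3. *If $n$ is a power of $p$ and $G=\langle\phi_{I,I,w}\rangle$, where $w$ is the permutation matrix of an $n$-cycle, then $R_G=n^3$.*

Table 1 gives examples. We write $J_d$ for the unipotent Jordan block of size $d$, and also for the module it defines.

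| symmetry group | coefficients | realizable? |
|---|---|---|
| $\langle\phi_{J_3,I,I}\rangle$, of order 4 | $\mathbb F_2$ | no |
| $\langle\triangle,\intercal,\phi_{u,u,u}:u\in\mathrm{GL}_3(\mathbb F_2)\rangle$ | $\mathbb F_2$ | yes |
| $\langle\phi_{u,u,u}\rangle$, $u=\left[\begin{smallmatrix}0&-1&0\\1&-1&0\\0&0&1\end{smallmatrix}\right]$, of order 3 | $\mathbb Q$ or $\mathbb F_2$ | yes |
| the same group ($u$ has Jordan form $J_2\oplus J_1$ mod 3) | $\mathbb Z$ or $\mathbb F_3$ | no |

*Table 1: Existence of symmetric decompositions of $\mathcal T^{\langle3,3,3\rangle}$, with no limit on rank.*

## 2 Notation

Unless stated otherwise, $Q$ is a finite $p$-group and modules are finite-dimensional over a field $\mathbb F$ of characteristic $p$. Actions need not be faithful. We write $M\mid N$ if $M$ is isomorphic to a direct summand of $N$, and $\mathbb F[Y]$ for the permutation module of a $Q$-set $Y$. For $Q=1$, only the zero module is negligible.

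We use the following standard facts.

- **(F1)** The Krull–Schmidt theorem holds, together with the exchange property: if $M=\bigoplus_iM_i$ with each $M_i$ indecomposable, and $K\subseteq M$ is a direct summand, then $M=K\oplus\bigoplus_{i\in I}M_i$ for some set of indices $I$ [AF92, §12].
- **(F2)** Each $\mathbb F[Q/H]$ is indecomposable, since its fixed space is a line. Hence summands of permutation modules are permutation modules. So are their duals and tensor products, and modules induced from them. If $Y$ has $m$ fixed points, then $\mathbb F[Y]$ is the direct sum of $\mathbb F^m$ and a negligible module.
- **(F3)** Negligible modules are closed under sums, summands and tensoring with any module, and their dimensions are divisible by $p$. If $M$ is negligible, the natural map $\bigoplus_{H<Q}\mathrm{Ind}_H^QM\to M$ is a split surjection (Higman's criterion; see [Ben91, §3.6]). Its source is $M\otimes\mathbb F[Y]$, where $Y=\bigsqcup_{H<Q}Q/H$ has no fixed point.
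- **(F4)** $M\mid M\otimes M^*\otimes M$, by inserting the canonical element $\delta\in M\otimes M^*$ and then contracting. Consequently, a tensor product of copies of $M_1,\dots,M_r$ and their duals, in which every index occurs, is negligible if and only if $M_1\otimes\dots\otimes M_r$ is. Indeed, each of these two products is a summand of the other tensored with some module.
- **(F5)** If $\mathbb F\mid M\otimes N$, then $\mathbb F\mid M\otimes M^*$. Indeed, every fixed vector of $M\otimes N$ has the form $(1\otimes h)\delta$ for a module map $h:M^*\to N$, so a split injection $\mathbb F\to M\otimes N$ factors through $M\otimes M^*$.

## 3 Module Formulation

### 3.1 Sandwich symmetry

We first derive the obstruction. For $Q$-modules $U,V,W$ of any dimensions, define $A,B,C$ by (1). Given bases $x_i,y_j,z_k$ of $U,V,W$, put
$$\mathcal T(U,V,W)=\sum_{i,j,k}(x_i\otimes y_j^*)\otimes(y_j\otimes z_k^*)\otimes(z_k\otimes x_i^*).$$
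This does not depend on the bases. Call $(U,V,W)$ *realizable* if this tensor has a $Q$-symmetric decomposition.

The stabilizer in $Q$ of a nonzero term $a\otimes b\otimes c$ scales each of $a,b,c$. It therefore fixes them, because $\mathbb F^\times$ has no element of order $p$. By factoring one term in each orbit, we can write any symmetric decomposition as
$$\sum_{r\in D}a_r\otimes b_r\otimes c_r,\qquad (a_{gr},b_{gr},c_{gr})=(ga_r,gb_r,gc_r), \tag{2}$$
where $D$ is a finite $Q$-set.

**Lemma 6.** *Suppose that $(U,V,W)$ is realizable.*

1. *The triple $(V,W,U)$ is realizable, and so is $(U',V',W')$ whenever $U'\mid U$, $V'\mid V$ and $W'\mid W$.*
2. *If $U=V$, then $V\otimes W^*$ is a permutation module.*
3. *For some permutation module $\Pi$, the module $U\otimes V^*\otimes W$ is a summand of both $\Pi\otimes W$ and $\Pi\otimes U$.*

*Proof.* For part 1, rotate the terms of (2), or project them onto the corresponding summands of $A,B,C$.

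For part 2, we have $C=B^*$. Taking the trace on the first factor sends $\mathcal T(V,V,W)$ to the canonical element of $B\otimes B^*$. Hence $b=\sum_r\mathrm{tr}(a_r)\,c_r(b)\,b_r$ for all $b\in B$. This factors the identity of $B$ through $\mathbb F[D]$ by module maps, so (F2) applies.

For part 3, let $\Pi=\mathbb F[D]$. Regard the tensor as the map
$$A^*\to B\otimes C,\qquad x_i^*\otimes y_j\mapsto\sum_k y_j\otimes z_k^*\otimes z_k\otimes x_i^* .$$
By (2), it factors through $\Pi$, via the module maps $\alpha\mapsto\sum_r\alpha(a_r)\,r$ and $r\mapsto b_r\otimes c_r$. After tensoring with $W^*$ it has a left inverse, namely contraction of the new factor $W^*$ with the factor $W$. Thus $U^*\otimes V\otimes W^*\mid\Pi\otimes W^*$, and dualizing gives the first claim.

Similarly, the map
$$B^*\to C\otimes A,\qquad y_j^*\otimes z_k\mapsto\sum_i z_k\otimes x_i^*\otimes x_i\otimes y_j^*$$
factors through $\Pi$ and has a left inverse after tensoring with $U$. Thus $V^*\otimes W\otimes U\mid\Pi\otimes U$. ∎

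**Proposition 7.** *Let $(U,V,W)$ be realizable and put $X=U\oplus V\oplus W$. Let $U',V',W'$ be indecomposable summands of $U,V,W$ such that $U'\otimes V'\otimes W'$ is not negligible. Then $U',V',W'$ are all isomorphic to one module $L$, and both $L\otimes X^*$ and $X\otimes X^*$ are permutation modules.*

Such summands exist whenever $U\otimes V\otimes W$ is not negligible.

*Proof.* By (F4), $U'\otimes V'^*\otimes W'$ has an indecomposable summand $N$ that is not negligible. By Lemma 6, $N\mid\Pi\otimes W'$. The latter module is a sum of copies of $W'$ and a negligible module, so $N\cong W'$. Likewise $N\cong U'$. Rotating the triple gives $V'\cong U'$. Call this common module $L$.

By Lemma 6(1), the triples $(L,L,U)$, $(L,L,V)$ and $(L,L,W)$ are realizable. So $L\otimes X^*$ is a permutation module by Lemma 6(2). Its summand $L\otimes L^*$ is a permutation module that is not negligible, so $\mathbb F\mid L\otimes L^*$. Therefore $X\otimes X^*$ is a summand of the permutation module $(X\otimes L^*)\otimes(L\otimes X^*)$. ∎

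### 3.2 Sandwich + cyclic + transpose symmetry

For the converse, we construct a basis of pure tensors that the Sylow subgroup permutes up to scalars. To cover the integers at the same time, let $\mathcal O$ be either $\mathbb F$ or the ring $\mathbb Z_{(p)}$ of fractions with denominator prime to $p$. A bar denotes reduction mod $p$, which does nothing if $\mathcal O=\mathbb F$.

**Definition 3.** A *lattice* is a free module of finite rank with a linear group action. A *line* is a submodule of rank one over the coefficient ring. A *frame* is a set of lines whose direct sum is the whole lattice. It is *$Q$-stable* if $Q$ permutes its lines.

If $N$ has a $Q$-stable frame, each orbit of lines reduces to a summand $\mathbb F[Q/H]$ of $\bar N$, where $\mathbb F$ is the residue field. In particular, over $\mathbb F$, having a stable frame is the same as being a permutation module.

**Lemma 8.** *Let $N$ be an $\mathcal O$-lattice for a finite $p$-group $S$, and let $\Sigma$ be an $S$-stable set of lines in $N$. Suppose that for every $Q\le S$, either $\bar N$ is $Q$-negligible or $N$ has a $Q$-stable frame contained in $\Sigma$. Then $N$ has an $S$-stable frame contained in $\Sigma$.*

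*Proof.* We induct on $|S|$, and may assume that $\bar N$ is nonzero and $S$-negligible. By induction, every proper subgroup $H$ has a stable frame in $\Sigma$. Inducing these frames gives an $S$-stable frame of
$$M=\bigoplus_{H<S}\mathrm{Ind}_H^SN .$$
The natural map $\pi:M\to N$ sends each line of this frame onto a line in $\Sigma$.

Write $M=\bigoplus_iM_i$, with one summand for each orbit of lines. Each $\bar M_i$ is indecomposable by (F2), and $\bar\pi$ is a split surjection by (F3). By (F1), $\bar M=\ker\bar\pi\oplus\bigoplus_{i\in I}\bar M_i$ for some $I$. The restriction of $\pi$ to $\bigoplus_{i\in I}M_i$ is then an isomorphism mod $p$, and hence an isomorphism. It carries the frame of this sum to the required frame of $N$. ∎

The next lemma handles symmetries that permute the factors.

**Lemma 9.** *Let $Q$ act on a vector space $X_1\oplus\dots\oplus X_p$ over $\mathbb F$, permuting the summands transitively. Let $Q_0$ be the normal subgroup of index $p$ that preserves each summand. If $N=X_1\otimes\dots\otimes X_p$ is $Q_0$-negligible, then it is $Q$-negligible.*

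*Proof.* We use tensor induction, which sends a $Q_0$-module $M$ to the $Q$-module $\mathrm{Ten}(M)=\bigotimes_{gQ_0}(g\otimes M)$ [Ben91, §3.15]. It is a functor, so it preserves the relation $\mid$. It also commutes with tensor products. Since $\mathrm{Ten}(X_i)\cong N$ for each $i$, we have $\mathrm{Ten}(N)\cong N^{\otimes p}$.

By (F3), $N\mid N\otimes\mathbb F[Y]$ as $Q_0$-modules, for a $Q_0$-set $Y$ with no fixed point. Applying $\mathrm{Ten}$ gives
$$N^{\otimes p}\mid N^{\otimes p}\otimes\mathbb F[Y^p]$$
as $Q$-modules. The $Q$-set $Y^p$ has no fixed point, because $Q_0$ acts on the coordinate of the trivial coset as it does on $Y$. So $N^{\otimes p}$ is $Q$-negligible, and by (F4) so is $N$. ∎

**Proposition 10.** *Let $S\le\tilde\Gamma_n(\mathcal O)$ be a finite $p$-group and let $P=S\cap\mathrm{GL}_n(\mathcal O)^3$. Suppose that for every $Q\le P$, either $\bar U\otimes\bar V\otimes\bar W$ is $Q$-negligible or each of $A,B,C$ has a $Q$-stable frame.*

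*Then every $S$-fixed tensor has an $S$-symmetric decomposition. Its rank can be taken to be at most $n^6$, and at most $n^4$ unless $[S:P]=3$. If $S=P$, the tensor product of any two factors has a $P$-stable frame.*

*Proof.* The group $S/P$ is a $p$-subgroup of $\mathrm{Sym}(3)$. Let $N$ be the tensor product of

- any two factors, if $S=P$;
- the two factors that $S$ interchanges, if $[S:P]=2$;
- all three factors, if $[S:P]=3$.

Let $\Sigma$ be the set of lines in $N$ spanned by pure tensors. We check the hypothesis of Lemma 8 for $Q\le S$. Put $Q_0=Q\cap P$.

If $\bar U\otimes\bar V\otimes\bar W$ is $Q_0$-negligible, then so is $\bar N$, by (1) and (F4). Hence $\bar N$ is $Q$-negligible, using Lemma 9 if $Q\ne Q_0$.

Otherwise, each factor has a $Q_0$-stable frame. If $Q\ne Q_0$, choose such a frame for one factor of $N$ and transport it to the others by elements of $Q$. In either case, the product of the frames is a $Q$-stable frame in $\Sigma$.

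By Lemma 8, $N$ has an $S$-stable frame of lines $\ell\in\Sigma$. If $N$ has three factors, these lines split $A\otimes B\otimes C$ into $n^6$ summands. If $N$ has two factors and $Z$ is the remaining one, the submodules $\ell\otimes Z$ split it into $n^4$ summands. In both cases $S$ permutes the summands, and every element of a summand is a pure tensor. The components of an $S$-fixed tensor therefore form an $S$-symmetric decomposition. ∎

*Proof of Theorem 1.* Clearly (b) implies (a). Proposition 7, applied to each $Q\le P$, shows that (a) implies (d).

Assume (d), and put $X=U\oplus V\oplus W$. Since $A,B,C$ are summands of $X\otimes X^*$, the hypothesis of Proposition 10 holds. Applying it to $S$, averaging, and dividing by $[G:S]$ gives (b). Applying it to $P$ gives (c).

Finally, assume (c), and let $Q\le P$ be such that $U\otimes V\otimes W$ is not $Q$-negligible. By (F4), the permutation module
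$$A\otimes B=U\otimes V^*\otimes V\otimes W^*$$
is not $Q$-negligible, so it has the summand $\mathbb F$. By (F5), so do $U\otimes U^*$, $V\otimes V^*$ and $W\otimes W^*$. It follows that $C^*\mid A\otimes B$, so $C$ is a permutation module for $Q$. By rotation, so are $A$ and $B$. Also $U\otimes U^*\mid A\otimes A^*$, and similarly for $V$ and $W$. Thus all nine blocks of $X\otimes X^*$ are permutation modules, which proves (d). ∎

### 3.3 Single-sandwich symmetry

*Proof of Theorem 2.* The subgroups of $\langle\phi_{u,v,w}\rangle$ are the groups $Q=\langle g\rangle$ with $g=\phi_{u,v,w}^{p^i}$. The indecomposable $Q$-modules are Jordan blocks. If $p$ divides $d$, then $J_d$ is induced from the module $J_{d/p}$ of $\langle g^p\rangle$. Modules of dimension prime to $p$ are never negligible. So (J1) says exactly that $U\otimes V\otimes W$ is $Q$-negligible.

**Necessity.** Suppose that the group is realizable and that (J1) fails for $Q$. Apply Proposition 7 to any three blocks of size prime to $p$, one from each of $U,V,W$. It shows that all such blocks have one size $d$, and that $N=\mathrm{End}(J_d)$ is a permutation module.

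Let $m$ be the number of fixed vectors in a permuted basis of $N$, so that $d^2\equiv m\pmod p$. The pairing between the fixed spaces of $N$ and $N^*$ has rank $m$: in the bases of orbit sums, its matrix is diagonal with the orbit sizes as entries. On the other hand, this pairing is the trace form on the centralizer $\mathbb F[x]/(x^d)$ of $J_d$. That form is $(\alpha,\beta)\mapsto d\,\alpha(0)\beta(0)$, which has rank 1. Hence $d^2\equiv1\pmod p$, and (J2) holds.

**Sufficiency.** Assume the stated condition. Let $X=U\oplus V\oplus W$. We prove by induction on $|Q|$ that if (J1) fails for $Q$, then $X\otimes X^*$ is a permutation module for $Q$. This gives condition (d) of Theorem 1.

By (J2), each of $U,V,W$ is a sum of at least one copy of $J_d$ and a negligible module. Since $p\nmid d$, (J1) also fails for every subgroup of $Q$. For $j\ge1$, the blocks of $J_d^{\,p^j}$ have sizes $e=\lfloor d/p^j\rfloor$ and $e+1$, and both occur unless $e=0$. By (J2), one of $e,e+1$ is divisible by $p$. Thus:

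$(*)$ the last base-$p$ digit of $d$ is $1$ or $p-1$, and every other digit is $0$ or $p-1$.

We claim that $(*)$ makes $\mathrm{End}(J_d)$ a permutation module. This is part of Dade's description of endo-permutation modules for cyclic groups [Dad78], and we recall the argument. The case $d=1$ is trivial. If $d>1$ has $h$ digits, then $d'=p^h-d$ satisfies $(*)$ and is smaller than $d$. For the cyclic group of order $p^h$, the module $J_d$ is the kernel of a surjection from the free module $J_{p^h}$ onto $J_{d'}$. So $\mathrm{End}(J_d)$ and $\mathrm{End}(J_{d'})$ agree up to free summands [Ben91, §3.1]. The claim follows by induction on $d$.

Now $X\otimes X^*$ is a sum of copies of $\mathrm{End}(J_d)$ and a negligible module $M$. By the induction on $|Q|$, $M$ is a permutation module for every proper subgroup of $Q$. By (F3) and (F2), it is a permutation module for $Q$. ∎

### 3.4 Symmetry over particular fields

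*Proof of Corollary 3.* **Part 1.** If $p\nmid|G|$, use averaging. If $p\ge n+2$, then $p\ge5$, so an element of order $p$ is a sandwich. Its Jordan blocks have size at most $p-2$, and some block has size greater than 1. It therefore violates both (J1) and (J2).

For $p\le n$, conjugation by the permutation matrix of a $p$-cycle preserves the standard decomposition. For $p=n+1$, Theorem 2 applies to conjugation by $J_n$.

**Part 2.** Suppose that $G$ is realizable. Apply Proposition 7 with $Q=P$ to indecomposable summands of odd dimension. If $\dim L=3$, then $U\cong V\cong W$. If $\dim L=1$, then $U,V,W$ are permutation modules on three points, and a 2-subgroup of $\mathrm{Sym}(3)$ has order at most 2.

Conversely, if the three actions have order at most 2, then $U,V,W$ are permutation modules and Theorem 1(c) holds.

For the case $U\cong V\cong W$, it suffices to find a basis of $\mathbb F_2^{3\times3}$ that is permuted under conjugation by the Sylow 2-subgroup
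$$H=\left\{\begin{bmatrix}1&x&z\\0&1&y\\0&0&1\end{bmatrix}:x,y,z\in\mathbb F_2\right\}$$
of $\mathrm{GL}_3(\mathbb F_2)$. The $(1,3)$ entry of $\sum_{h\in H}he_{31}h^{-1}$ is $\sum_{x,y,z}z(xy+z)=1$. Every nonzero left ideal of $\mathbb F_2H$ contains the sum of the elements of $H$, so the annihilator of $e_{31}$ is zero. The eight conjugates of $e_{31}$ are therefore linearly independent. They have trace 0, so together with $I$ they form the required basis.

**Part 3.** By Lemma 6(2) and Theorem 1(c), the group is realizable exactly when $\mathbb F_q^{n\times n}$ is a permutation module for the upper unitriangular group.

Suppose that it is. Restrict to the $q$ matrices $I+xe_{12}$ and to the summand formed by the top left $2\times2$ block. A matrix in this block that commutes with one nonidentity element of the subgroup commutes with all of them, and such matrices form a space of dimension 2. A permuted basis thus has two orbits, each of size 1 or $q$, with total size 4. Hence $q\le3$.

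Theorem 2 excludes $q=3$, $n\ge3$ using $u=J_2\oplus I$. It excludes $q=2$, $n\ge4$ using $u=J_3\oplus I$. The two remaining cases with $n=2$ are realizable by Theorems 1 and 2, and the case $(3,2)$ is realizable by part 2. ∎

### 3.5 Symmetry over the integers

We use the following known result, in which $\mathbb Z_p$ denotes the $p$-adic integers.

**Lifting theorem.** *Let $M$ be a $\mathbb Z_p$-lattice for a finite $p$-group $Q$. If $M/pM$ is a permutation module, then $M$ is a direct sum of lattices induced from rank-one lattices of subgroups. That is, $M$ has a $Q$-stable frame.*

For $p=2$ this is [Wei88, Theorem 3]. For odd $p$, the lattice $M$ is even a permutation lattice, by the theorem of Cliff and Weiss [MSZ20, Theorem 7.2].

**Lemma 11.** *Let $M$ be a $\mathbb Z$-lattice for a finite $p$-group $Q$. If $M/pM$ is a permutation module, then $\mathbb Z_{(p)}\otimes M$ has a $Q$-stable frame.*

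*Proof.* Take a stable frame of $\mathbb Z_p\otimes M$, and choose a generator $x$ of one line in each orbit. The stabilizer $H$ of this line acts by a character $\chi:H\to\{\pm1\}$, since $\mathbb Z_p$ has no other roots of unity of $p$-power order.

The linear equations $hy=\chi(h)y$, for $h\in H$, have integer coefficients. Their $p$-adic solutions are therefore spanned by their integer solutions, and one integer solution $y$ satisfies $y\equiv x\pmod p$. Take the lines $\mathbb Z_{(p)}gy$, for $g\in Q/H$, over all orbits. They are permuted by $Q$ and reduce to a frame of $M/pM$, so they form a frame. ∎

*Proof of Theorem 4.* Necessity follows by reduction mod $p$.

For sufficiency, let $\mathfrak a$ be the set of integers $m$ such that $m\mathcal T$ has a $G$-symmetric decomposition over $\mathbb Z$. Decompositions can be scaled and concatenated, so $\mathfrak a$ is an ideal. We show that for each prime $p$, it contains an integer prime to $p$.

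The preimage $\tilde G$ of $G$ in $\tilde\Gamma_n(\mathbb Z)$ has order $8|G|$. Let $S$ be a Sylow $p$-subgroup of $\tilde G$. If $p>n+1$, then $p\ge5$ and $\mathrm{GL}_n(\mathbb Z)$ has no element of order $p$, so $S=1$.

If $p\le n+1$, let $Q\le S\cap\mathrm{GL}_n(\mathbb Z)^3$. By hypothesis, the triple of $Q$-modules $(\bar U,\bar V,\bar W)$ is realizable. By Proposition 7, either $\bar U\otimes\bar V\otimes\bar W$ is $Q$-negligible or $\bar A,\bar B,\bar C$ are permutation modules. In the latter case, Lemma 11 gives $Q$-stable frames over $\mathbb Z_{(p)}$. So Proposition 10 applies.

In both cases, $\mathcal T$ has an $S$-symmetric decomposition over $\mathbb Z_{(p)}$. Clear denominators by multiplying all terms by an integer $m$ prime to $p$. Averaging then gives $m[\tilde G:S]\in\mathfrak a$. Hence $\mathfrak a=\mathbb Z$. ∎

### 3.6 Rank of symmetric decompositions

*Proof of Theorem 5.* **Part 1** follows from Theorem 1(d), Proposition 10 and averaging.

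**Part 2.** Since $p\nmid n$, the module $U\otimes V\otimes W$ is not $P$-negligible. By Theorem 1(d), $P$ permutes bases of $A$ and $B$.

Choose orbit representatives in the basis of $A$. For $H\le P$, obtain $\mathcal T_H$ from $\mathcal T$ by keeping only the $A$-coordinates of the representatives with stabilizer $H$. Then $\mathcal T_H$ is $H$-fixed, and $\mathcal T=\sum_H\sum_{g\in P/H}g\mathcal T_H$. Repeating this for the action of $H$ on the basis of $B$ gives
$$\mathcal T=\sum_{K\le H\le P}\ \sum_{g\in P/K}g\,\mathcal T_{H,K}.$$

Each $\mathcal T_{H,K}$ is $K$-fixed and lies in $A^K\otimes B^K\otimes C$, where superscripts denote fixed spaces. It therefore lies in $A^K\otimes B^K\otimes C^K$. It is obtained from $\mathcal T$ by linear maps on the factors, so it has a decomposition of rank at most $R$ inside this space. The translates of these decompositions form a $P$-symmetric decomposition of rank at most $s^2|P|R$. Averaging multiplies the rank by at most $[G:P]$.

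**Part 3.** The standard decomposition is symmetric and has rank $n^3$. Conversely, take a symmetric decomposition in the form (2), and apply the map
$$a\otimes b\otimes c\mapsto a\otimes be_1\otimes\mathbf 1^\top c,$$
where $\mathbf 1$ is the all-ones vector. Both $a$ and $\mathbf 1^\top c$ are constant along an orbit, so the sum of each orbit maps to a pure tensor. If the orbit has fewer than $n$ terms, then $c$ is fixed by a nontrivial power of $w$, and $\mathbf 1^\top c=0$.

The image of $\mathcal T$ is $\sum_{i,j}e_{ij}\otimes e_j\otimes e_i^\top$, which has rank $n^2$. So there are at least $n^2$ orbits of size $n$. ∎

## 4 Conclusion

We have determined which finite groups of De Groote symmetries preserve a decomposition of the matrix multiplication tensor, over perfect fields and over $\mathbb Z$. For a group with one generator, the test needs only Jordan forms, so it can be run before any search.

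Two questions about rank remain open. First, when $n$ is a power of $p$, Theorem 5 places the largest value of $R_G$ among realizable $p$-groups of sandwiches between $n^3$ and $n^4$. We do not know its order of growth. Second, we do not know whether $R_G/R$ is bounded in terms of $|G|$ for every realizable group. Theorem 5(2) proves this when $p\nmid n$ and the Sylow $p$-subgroup consists of sandwiches.
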